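\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbf{1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{A short proof of the relaxed maximum principle for one dimensional linear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the second order maximum principle of Andersson and Djehiche for relaxed control of a one dimensional linear SDE with continuous, random and unbounded coefficients. The costs are bounded, with two bounded continuous derivatives in the state. The only moment assumption is square integrability of the fundamental solution along the optimal control. This is weaker than the moment bounds used in the original proof, and an example shows that it cannot simply be dropped. We switch the control on a set where the maximum condition fails, and switch back when the state leaves a thin tube around the optimal path. No variational equations, Gronwall or Burkholder--Davis--Gundy estimates, Lebesgue points or approximating strict controls are needed.

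\bigskip
\textbf{Keywords.} Relaxed control, maximum principle, $\mathcal H$-function, exit time.

\bigskip
\textbf{AMS subject classification.} 93E20, 60H10, 49K45.
\end{abstract}

\section{Introduction}

Our purpose is to prove, as directly as possible, the necessary condition for optimality stated by Andersson and Djehiche \cite[Theorem 4.1]{ad}. It concerns a one dimensional stochastic differential equation (SDE)
\begin{align*}
dx_t=\int_Ub(t,x_t,u)\mu_t(du)\,dt+\int_U\sigma(t,x_t,u)\mu_t(du)\,dB_t,
\end{align*}
where $b$ and $\sigma$ are random and affine in $x$, and the control $\mu_t$ is a probability measure on a set $U$ of actions. In their motivating example $x_t$ is the value of a bond portfolio and $\mu_t$ is its distribution over maturities. The drift then contains the short rate, so unbounded coefficients have to be allowed.

\medskip
The second order adjoint process and the form of the maximum condition are due to Peng \cite{peng}. He changes the control on a short time interval and expands the state by means of two variational equations. In \cite{ad} this expansion is followed by Ekeland's principle and a passage to the limit from strict controls. The limit step is problematic, since for this relaxation the state need not depend continuously on the control; see Bahlali et al.~\cite{bmm}. Andersson \cite{a} uses convex perturbations instead. These give a first order condition, which does not imply the second order one where the second adjoint process is negative.

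The closest work to ours starts from a formula for the increment of the cost. Mou and Yong \cite{my} express the increment through the Hamiltonian and the adjoint processes. Ma et al.~\cite{mmt}, following Peng \cite{peng2}, avoid expanding the state by applying the It\^o--Wentzell formula to the conditional cost, assuming bounded derivatives of high order. We borrow from this line of work the idea of computing with the perturbed state itself. In those arguments, however, the duration of the perturbation is prescribed, and its effect has to be controlled by moment estimates.

\medskip
In our proof of the maximum principle, Theorem \ref{main}, we prescribe the size of the effect instead. Let $\hat x$ be the optimal state and $z$ the fundamental solution along the optimal control, assumed square integrable. On a set where some $\nu$ violates the maximum condition we use $\nu$, but only until $|x_t-\hat x_t|=\epsilon z_t$. Linearity then gives $|x-\hat x|\le\epsilon z$ on the whole time interval, so the deviation needs no estimate. By Chebyshev's inequality, the expected time during which $\nu$ is used is at least a constant times $\epsilon^2$. During that time the cost falls at a fixed rate, while the Taylor error is $o(\epsilon^2)$. This contradicts optimality. Arguing by contradiction up to an exit time is familiar from proofs that value functions are viscosity solutions, see e.g.~Touzi \cite{touzi}; we have not seen it used for the maximum principle. The existence of an optimal control, a separate topic of \cite{ad}, is not considered here.

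\medskip
Section 2 sets up the problem and compares the assumptions with those of \cite{ad}. Section 3 contains the theorem and two examples that explain its formulation. Section 4 returns briefly to bond portfolios, and the proofs are given in Section 5.

\section{Formulation of the control problem}

Let $(\Omega,\mathcal F,\mathcal F_t,\P)$ satisfy the usual conditions and carry a $d$-dimensional $\mathcal F_t$-Brownian motion $B$. Let $U$ be a compact metric space, and give the set $\mathcal P(U)$ of probability measures on $U$ the weak topology. We write $f(\nu)=\int_Uf(u)\nu(du)$. Products of vectors are inner products. The coefficients are
\begin{align*}
b(t,x,u)=\upsilon_t(u)+\phi_t(u)x,\qquad \sigma(t,x,u)=\chi_t(u)+\psi_t(u)x,
\end{align*}
where the processes $\upsilon,\phi$ are real valued and $\chi,\psi$ are $\mathbb R^d$-valued. A \emph{relaxed control} is a progressively measurable $\mathcal P(U)$-valued process $\mu$. Its state, started at a given $x_0\in\mathbb R$, and its cost are
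\begin{align}
dx_t&=b(t,x_t,\mu_t)dt+\sigma(t,x_t,\mu_t)dB_t,\label{state}\\
J(\mu)&=\E\Big(\int_0^Th(t,x_t,\mu_t)dt+g(x_T)\Big).
\end{align}
The data are subject to two conditions.
\begin{itemize}
\item[(H.1)] $\upsilon,\phi,\chi,\psi$ are adapted for each $u$, and continuous in $(t,u)$.
\item[(H.2)] $h$ is Borel measurable and continuous in $u$. Both $g$ and $h$ are $C^2$ in $x$, and are bounded together with their first two $x$-derivatives.
\end{itemize}
The four processes in (H.1) are pathwise bounded on $[0,T]\times U$. Hence (\ref{state}) has a unique solution, given by variation of constants, and controls that agree up to a stopping time have states that agree up to that time.

Let $\hat\mu$, with state $\hat x$, be optimal, that is, minimize $J$. A control that is optimal in the weak formulation of \cite{ad}, where the probability space may vary, is in particular optimal in this sense on its own space. We put
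\begin{align*}
\hat\phi_t=\phi_t(\hat\mu_t),\quad \hat\psi_t=\psi_t(\hat\mu_t),\quad
\hat h_x=h_x(t,\hat x_t,\hat\mu_t),\quad \hat h_{xx}=h_{xx}(t,\hat x_t,\hat\mu_t),
\end{align*}
and often omit the time argument. The fundamental solution is the strictly positive process defined by
\begin{align*}
dz_t=z_t(\hat\phi_tdt+\hat\psi_tdB_t),\qquad z_0=1.
\end{align*}
Our one moment assumption is
\begin{itemize}
\item[(H.3)] $\E\big(z_T^2+\int_0^Tz_t^2dt\big)<\infty$.
\end{itemize}

\begin{rem}\label{compare}
Conditions (H.1) and (H.2) follow from (A.1) and (A.5) of \cite{ad}. That paper also assumes that $\psi$ is bounded (A.2), that $\int_0^T\phi_t(u)dt$ has all exponential moments (A.3), and that $\upsilon(u),\chi(u)$ have all moments on $[0,T]\times\Omega$ (A.4). Although (A.3) is written for a fixed action $u$, it is used along controls, in the form
\begin{align}
\E\sup_{t\le T}\exp\Big(k\int_0^t\phi_s(\mu_s)ds\Big)<\infty\qquad\text{for all }k\in\mathbb R;\label{used}
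\end{align}
see the proof of Lemma 3.1 there. Now $z_t$ is the product of $\exp(\int_0^t\hat\phi\,ds)$ and the stochastic exponential of $\int_0^t\hat\psi\,dB$. So (A.2), (\ref{used}) and the Cauchy--Schwarz inequality give $\sup_tz_t$ moments of all orders, which is more than (H.3). If (A.3) is read only for fixed actions and the single time $T$, the maximum principle is false; see Example \ref{exmoment}.
\end{rem}

\section{The relaxed maximum principle}

\subsection{Adjoint processes}

We use the standard formula for a linear backward SDE, as does \cite{ad}. The adjoint processes $p$ and $P$ are the right-continuous processes with
\begin{align}
z_tp_t&=\E\Big(z_Tg_x(\hat x_T)+\int_t^Tz\hat h_x\,ds\,\Big|\,\mathcal F_t\Big),\label{p}\\
z_t^2P_t&=\E\Big(z_T^2g_{xx}(\hat x_T)+\int_t^Tz^2\hat h_{xx}\,ds\,\Big|\,\mathcal F_t\Big).\label{P}
\end{align}
They are well defined by (H.2) and (H.3), and $p_T=g_x(\hat x_T)$, $P_T=g_{xx}(\hat x_T)$.

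\begin{lem}\label{adjoint}
Under \textnormal{(H.1)--(H.3)} there are predictable $\mathbb R^d$-valued processes $q,Q$ with square integrable paths, and local martingales $N,N'$ with $[N,B]=[N',B]=0$, such that
\begin{align}
dp&=-\big(\hat\phi p+\hat\psi q+\hat h_x\big)dt+q\,dB+dN,\label{bsde1}\\
dP&=-\big((2\hat\phi+|\hat\psi|^2)P+2\hat\psi Q+\hat h_{xx}\big)dt+Q\,dB+dN'.\label{bsde2}
\end{align}
If $\mathcal F_t$ is the augmented filtration of $B$, then $N=N'=0$.
\end{lem}

For the Brownian filtration these are the adjoint equations (4.8)--(4.9) of \cite{ad}. Under (A.2) and (\ref{used}), ours is the only solution with $\sup|p|$ and $\sup|P|$ in $L^2$. Indeed, for any such solution $zp+\int z\hat h_x\,ds$ and $z^2P+\int z^2\hat h_{xx}\,ds$ are local martingales with integrable suprema, which gives (\ref{p})--(\ref{P}).

\subsection{The maximum condition}

The Hamiltonian is
\begin{align*}
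H(t,x,\nu,p,q)=-h(t,x,\nu)-p\,b(t,x,\nu)-q\,\sigma(t,x,\nu),
\end{align*}
and the $\mathcal H$-function along the optimal pair is
\begin{align}
\mathcal H(t,\nu)=H\big(t,\hat x_t,\nu,p_t,q_t-P_t\sigma(t,\hat x_t,\hat\mu_t)\big)-\tfrac12P_t\,|\sigma(t,\hat x_t,\nu)|^2.\label{Hfun}
\end{align}
This is the function $\mathcal H^{(\hat x_t,\hat\mu_t)}(t,\hat x_t,\nu)$ displayed in \cite[(4.11)]{ad}.

\begin{theo}[Relaxed maximum principle]\label{main}
Let $\hat\mu$ be an optimal relaxed control and assume \textnormal{(H.1)--(H.3)}. Then, for almost every $t\in[0,T]$,
\begin{align*}
\mathcal H(t,\hat\mu_t)=\sup_{\nu\in\mathcal P(U)}\mathcal H(t,\nu),\qquad\P\text{-a.s.}
\end{align*}
\end{theo}

\subsection{Two examples}

The examples play no part in the proof. They rule out two other readings of the statement in \cite{ad}.

\begin{ex}\label{exmoment}
Condition (H.3) cannot be replaced by (A.2)--(A.4) with (A.3) in the narrow reading of Remark \ref{compare}. Take $d=1$, $T=5$, $U=[0,1]$, $x_0=0$ and $\chi=\psi=g=0$. Let $V$ be a function of $B_2-B_1$ that is uniform on $(0,1)$. Let $a$ be a $C^1$ function with $a=0$ on $[0,2]$, $a=1$ on $[3,4]$ and $a(5)=0$. With $c(t)=2(1-t)^+$, put
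\begin{align*}
\upsilon_t(u)=c(t)u^2,\qquad \phi_t=-2a'(t)\log V,\qquad h(t,x,u)=\frac{2x^4}{1+x^4}-c(t)u.
\end{align*}
Since $\int_0^T\phi_tdt=0$, all of (A.1)--(A.5) hold in the narrow reading. For any control, $x_1=\int_0^1c(t)\int_Uu^2\mu_t(du)dt$ lies in $[0,1]$ and is independent of $V$, and $x_t=x_1/V^2$ on $[3,4]$. The first term of $h$ therefore costs at least $\P(V^2\le x_1)=\E\sqrt{x_1}$. By the Cauchy--Schwarz inequality, the second term gains at most $\E\sqrt{x_1}$. Thus $J\ge0$, and $\hat\mu=\delta_0$ is optimal. But for $t<1$,
\begin{align*}
\mathcal H(t,\delta_u)-\mathcal H(t,\delta_0)=c(t)(u-p_tu^2)
\end{align*}
is positive for small $u>0$, whatever the value of $p_t$.
\end{ex}

\begin{ex}
In (\ref{Hfun}), $\sigma$ is first averaged and then squared. The text of \cite{ad} also describes the $\mathcal H$-function as $\int_U\mathcal H(t,\delta_u)\nu(du)$, but an optimal control need not maximize that expression. Take $d=1$, $U=[-1,1]$, $x_0=0$, $b=h=0$, $\sigma=u$ and $g=1-\cos x$. The control $\hat\mu=\frac12(\delta_{-1}+\delta_1)$ gives $\hat x=0$ and is optimal, with $p=q=0$ and $P=1$. It maximizes $\mathcal H(t,\nu)=-\frac12(\int u\,d\nu)^2$, whereas it minimizes $-\frac12\int u^2d\nu$.
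\end{ex}

\section{The bond portfolio problem}

In the bond market of \cite[Section 5]{ad} one has $\upsilon=\chi=0$, $\phi_t(u)=r^0_t-v_t(u)\Theta_t$ and $\psi_t(u)=v_t(u)$. Here $r^0$ is the short rate, $v$ the bond volatility and $\Theta$ the market price of risk, all taken to be adapted and continuous. The mean variance criterion has $h=0$ and $g(x)=\frac12(x-\kappa)^2$, so $g$ and $g_x$ are unbounded. However, our argument uses their boundedness only through
\begin{align*}
|g(\hat x_T)|+|z_Tg_x(\hat x_T)|\le K(1+z_T^2)
\end{align*}
for a constant $K$. This holds here because $\hat x=x_0z$. Hence the conclusion of Theorem \ref{main} also holds for every mean variance optimal portfolio satisfying (H.3).

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{adjoint}}]
Every local martingale can be written as $M_0+\int k\,dB+M'$, where $k$ is predictable with square integrable paths and $M'$ is a local martingale with $[M',B]=0$. In the Brownian filtration $M'=0$. See \cite[Section III.4]{js}. Applied to the martingale $zp+\int z\hat h_x\,ds$, this gives $d(zp)=-z\hat h_xdt+k\,dB+dM'$. Since
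\begin{align}
d(z^{-1})=z^{-1}\big((|\hat\psi|^2-\hat\phi)dt-\hat\psi\,dB\big),\label{zinv}
\end{align}
the product rule yields (\ref{bsde1}) with $q=k/z-\hat\psi p$ and $dN=dM'/z$. The same computation gives (\ref{bsde2}), because $z^2$ solves the equation of $z$ with $(\hat\phi,\hat\psi)$ replaced by $(2\hat\phi+|\hat\psi|^2,2\hat\psi)$.
\end{proof}

Fix $\nu\in\mathcal P(U)$. For $y\in\mathbb R$ and $f=b,\sigma,h$, put
\begin{align*}
\Delta f=\Delta f(t,y)=f(t,\hat x_t+y,\nu)-f(t,\hat x_t+y,\hat\mu_t),
\end{align*}
and define
\begin{align*}
D_t(y)=\Delta h+p\,\Delta b+q\,\Delta\sigma+\tfrac12P|\Delta\sigma|^2+y\big(P\Delta b+(P\hat\psi+Q)\Delta\sigma\big).
\end{align*}
This is continuous in $y$, and expanding the square in (\ref{Hfun}) shows that
\begin{align}
D_t(0)=\mathcal H(t,\hat\mu_t)-\mathcal H(t,\nu).\label{D0}
\end{align}
For a progressive set $S\subset[0,T]\times\Omega$, let $|S|$ be its $dt\otimes\P$-measure. Let $\mu^S$ be the control equal to $\nu$ on $S$ and to $\hat\mu$ elsewhere, and write its state as $\hat x+y^S$.

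\begin{lem}\label{ito}
Let $y=y^S$, and evaluate $\Delta b,\Delta\sigma,\Delta h$ at $(t,y_t)$. Then
\begin{align}
d(y/z)=\I_S\,z^{-1}\big((\Delta b-\hat\psi\Delta\sigma)dt+\Delta\sigma\,dB\big),\label{Y}
\end{align}
and the following process is a local martingale with $L_0=0$:
\begin{align*}
L_t=p_ty_t+\tfrac12P_ty_t^2+\int_0^t\Big(\hat h_xy+\tfrac12\hat h_{xx}y^2+\I_S\big(\Delta h-D_s(y_s)\big)\Big)ds.
\end{align*}
\end{lem}

\begin{proof}[\textbf{Proof}]
Subtracting the state equations gives
\begin{align*}
dy=(\hat\phi y+\I_S\Delta b)dt+(\hat\psi y+\I_S\Delta\sigma)dB,\qquad y_0=0.
\end{align*}
The product rule and (\ref{zinv}) give (\ref{Y}). Likewise, by (\ref{bsde1}) and (\ref{bsde2}), we have up to differentials of local martingales
\begin{align*}
d(py)&\simeq\big(-\hat h_xy+\I_S(p\,\Delta b+q\,\Delta\sigma)\big)dt,\\
d(\tfrac12Py^2)&\simeq\Big(-\tfrac12\hat h_{xx}y^2+\I_S\big(\tfrac12P|\Delta\sigma|^2+yP\Delta b+y(P\hat\psi+Q)\Delta\sigma\big)\Big)dt.
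\end{align*}
Adding these two lines proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The map $\nu\mapsto\mathcal H(t,\nu)$ is continuous and $\mathcal P(U)$ is separable. By (\ref{D0}) it therefore suffices to show, for each fixed $\nu$, that $D_t(0)\ge0$ holds $dt\otimes\P$-a.e. Suppose that it does not.

For an integer $n\ge1$, consider the set of those $(t,\omega)$ at which
\begin{align}
-n\le D_t(y)\le-\frac1n,\quad |\Delta b-\hat\psi\Delta\sigma|+|\Delta\sigma|\le nz_t\qquad\text{for all }|y|\le\frac{z_t}n.\label{A}
\end{align}
It is progressive, since it is enough to test rational multiples of $z_t$. By continuity in $y$, these sets cover $\{D_t(0)<0\}$. We fix $n$ such that the corresponding set $A$ has $|A|>0$.

\medskip\noindent\emph{Step 1: the perturbation.} For $0<\epsilon\le1/n$, let
\begin{align*}
\tau=\inf\{t:|y^A_t|\ge\epsilon z_t\}\wedge T,\qquad S=A\cap\{t\le\tau\},\qquad y=y^S.
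\end{align*}
Up to time $\tau$ we have $y=y^A$, and after $\tau$ the ratio $y/z$ is constant by (\ref{Y}). Hence
\begin{align}
|y_t|\le\epsilon z_t\ \text{ for all }t\le T,\qquad |y_T|=\epsilon z_T\ \text{ on }\{\tau<T\}.\label{tube}
\end{align}
In particular, the bounds (\ref{A}) hold on $S$ with $y=y_t$.

\medskip\noindent\emph{Step 2: the set $S$ is not too small.} Both coefficients in (\ref{Y}) are bounded by $n\I_S$. So It\^o's formula for $(y/z)^2$ and (\ref{tube}) give
\begin{align*}
\epsilon^2\,\P(\tau<T)\le\E(y_T/z_T)^2\le(2\epsilon n+n^2)|S|\le3n^2|S|.
\end{align*}
Since $|A|\le|S|+T\,\P(\tau<T)$ and $\epsilon\le1$, it follows that
\begin{align}
|S|\ge c\,\epsilon^2,\qquad\text{where } c=\frac{|A|}{1+3n^2T}>0.\label{size}
\end{align}

\medskip\noindent\emph{Step 3: the cost decreases.} Let $\xi=1+z_T^2+\int_0^Tz_t^2dt$, which is integrable by (H.3). By (H.2), (\ref{p}), (\ref{P}), (\ref{A}) and (\ref{tube}), there is a constant $K$ such that
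\begin{align*}
|L_\rho|\le K\big(\E(\xi\,|\,\mathcal F_\rho)+\xi\big)
\end{align*}
for all stopping times $\rho\le T$. These variables are uniformly integrable, so $\E L_T=0$. That is,
\begin{multline}
\E\Big(g_x(\hat x_T)y_T+\tfrac12g_{xx}(\hat x_T)y_T^2+\int_0^T\big(\hat h_xy+\tfrac12\hat h_{xx}y^2+\I_S\Delta h\big)dt\Big)\\
=\E\int_0^T\I_SD_t(y_t)dt\le-\frac{|S|}n.\label{gain}
\end{multline}
The running cost of $\mu^S$ is $h(t,\hat x_t+y_t,\hat\mu_t)+\I_S\Delta h$. By Taylor's formula and (\ref{tube}), the left side of (\ref{gain}) thus differs from $J(\mu^S)-J(\hat\mu)$ by at most
\begin{align*}
\epsilon^2\,\E\Big(z_T^2\,\gamma^\epsilon+\int_0^Tz_t^2\,\eta^\epsilon_t\,dt\Big).
\end{align*}
Here $\gamma^\epsilon$ is the oscillation of $g_{xx}$ on $\{|x-\hat x_T|\le\epsilon z_T\}$, and $\eta_t^\epsilon$ is that of $h_{xx}(t,\cdot,\hat\mu_t)$ on $\{|x-\hat x_t|\le\epsilon z_t\}$. Both are uniformly bounded and tend to zero pointwise as $\epsilon\to0$. By (H.3) and dominated convergence, the error is $o(\epsilon^2)$. Now (\ref{size}) and (\ref{gain}) give
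\begin{align*}
J(\mu^S)-J(\hat\mu)\le-\frac cn\,\epsilon^2+o(\epsilon^2).
\end{align*}
This is negative for small $\epsilon$, contradicting the optimality of $\hat\mu$.
\end{proof}

\end{document}
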